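# Recovery Thresholds in Sparse Linear Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a dynamical system can be learned from one trajectory is usually decided by asking whether exact observations determine it. For a random linear ordinary differential equation (ODE) with $n$ variables and $d$ terms per equation on average, this holds above $d=\ln n$ and fails below. That criterion allows unlimited precision and makes no use of the knowledge that the system is sparse. We determine what can be learned when sparsity is known and the trajectory is measured with noise at $N$ times in a fixed window. For $1\ll d\le n^{o(1)}$ there is an all-or-nothing transition at
$$\ln N_*=d\Lambda+2\sqrt{d\Lambda\ln n},\qquad \Lambda\sim\ln(d+\ln n).$$
Above it, almost all interactions and their strengths can be recovered. Below it, no estimator is asymptotically better than the zero matrix. Over the whole range $1\ll d\le n$, polynomially many samples suffice if and only if $d=O(\ln n/\ln\ln n)$. Thus the systems that can be learned from polynomially many samples all lie in the unidentifiable phase. Fully dense systems need $n^{(1+o(1))n}$ samples, and for them we find the entire limiting error curve.

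## 1 Introduction and related work

A differential equation fitted to data is often read as a statement about which variables act on which. This reading is justified only if the data single out the true interactions. For a linear system $\dot x=Ax$ observed along one exact trajectory, Stanhope et al. (2014) characterized when they do, and Qiu et al. (2022) showed that they almost surely do for dense random matrices. Casolo et al. (2026) found that sparsity changes this conclusion: identifiability fails with high probability once the mean number of nonzero entries per row drops below $\ln n$. Ulusarslan et al. (2026) describe the part of a controlled system that remains determined when identifiability fails.

Casolo et al. ask when $A$ can be inferred under the assumption that it is sparse. Their threshold leaves two parts of this question open. First, it compares $A$ with all matrices, including dense ones that a modeler would discard. Second, it concerns exact data, and they name discrete and noisy observations as future work. These two omissions act in opposite directions, so the threshold does not tell us which systems can be learned.

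Results on noisy data do not settle this either. Wang et al. (2024) prove consistency and asymptotic normality in fixed dimension. Pan and Bölcskei (2026) give stability and sample complexity bounds based on solutions from many initial conditions. High-dimensional guarantees for sparse systems rely on repeated excitation, through process noise (Bento and Ibrahimi, 2013; Fattahi et al., 2019) or restarts (Schaeffer et al., 2017). For one deterministic trajectory, Prasse and Van Mieghem (2020) observed that fitted networks predict well while having almost nothing in common with the true network, and they traced this to low numerical rank. We know of no earlier result that locates the point at which recovery becomes possible.

**Contributions.** We locate this point, including the leading constant of $\ln N$, for the Gaussian ensemble of Casolo et al. throughout the sparse regime (Theorem 2). We prove a lower bound for all denser systems and show that it is exact for fully dense ones (Theorem 3). Together these results reverse the noise-free picture: with polynomially many samples, sufficiently sparse systems can be learned, and systems in the identifiable phase cannot (Corollary 1).

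Two ideas in the proofs come from earlier work. All-or-nothing transitions are known for sparse regression with an independent Gaussian design (Reeves et al., 2019), and the strategy of deducing "nothing" from "all" is taken from Niles-Weed and Zadik (2021). Our walk counting excludes neighborhoods with two cycles, as in Bordenave et al. (2018). The new difficulty is that the unknown matrix generates its own regression design, which must be controlled uniformly over sparse vectors and at depths that can far exceed the diameter of the graph.

## 2 Background and problem setting

We consider the initial value problem and observations
$$\dot x(t)=Ax(t),\quad x(0)=x_0,\qquad Y_i=x(iT/N)+\sigma\xi_i,\quad i=1,\dots,N.$$
Here $A_{ij}=B_{ij}X_{ij}$ with $B_{ij}\sim\mathrm{Ber}(d/n)$ and $X_{ij}\sim\mathcal N(0,1)$, while $x_0,\xi_i\sim\mathcal N(0,I_n)$. All these variables are independent. This is the Gaussian *sparse-continuous ensemble* with sparsity level $1-d/n$.

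Throughout, $n\to\infty$ and $d=d(n)\to\infty$, however slowly. The noise level $\sigma>0$ is fixed. The horizon is $T=T_0d^{\psi}$ for fixed $T_0>0$ and $\psi<1/2$. The choice $\psi=0$ is the fixed window used in the experiments of Casolo et al., and $\psi=-1/2$ amounts to giving the weights variance $1/d$. Estimators know these parameters. We write "whp" for "with probability tending to one".

The noise-free benchmark is the following. It is used only for comparison.

**Theorem 1** (Casolo et al., 2026, Lemma 3 and Section 4). *If $d-\ln n\to+\infty$, then whp $A$ is the only matrix that generates the exact trajectory. If $d-\ln n\to-\infty$, then whp no initial condition makes it the only one.*

**Discussion of assumptions and limitations.** The proofs use Gaussian weights and an independent sparsity pattern. They do not cover longer horizons, on which unstable modes amplify the signal substantially. The results are asymptotic and concern information: our estimator searches over supports and is not claimed to be efficient. For polynomially large $d<n$ we prove only the lower bound.

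**Main goal.** We ask how large $N$ must be for $Y=(Y_1,\dots,Y_N)$ to reveal $A$ to an observer who knows the ensemble.

**Definition 1** (recovery error). The *recovery error* is
$$\mathrm{mmse}=\frac1{nd}\,\min_{\hat A}\ \mathbb E\|\hat A(Y)-A\|_F^2 .$$

The zero matrix has error $1$, so $\mathrm{mmse}\in[0,1]$.

## 3 System-level recovery

Define
$$\Lambda=\ln\frac{d+\ln n}{T^2},\qquad \ln N_*=d\Lambda+2\sqrt{d\Lambda\ln n}.$$
Let $S$ be the support of the first row of $A$. By symmetry, statements about this row apply to any fixed row.

**Theorem 2** (sharp threshold for recovery). *Let $d=n^{o(1)}$ and fix $\varepsilon>0$.*

1. *If $\ln N\ge(1+\varepsilon)\ln N_*$, then $\mathrm{mmse}\to0$, and some estimator $\hat S(Y)$ satisfies $|\hat S\triangle S|=o_P(d)$.*
2. *If $\ln N\le(1-\varepsilon)\ln N_*$, then $\mathrm{mmse}\to1$, and every estimator $\hat S(Y)$ with at most $d^2$ elements satisfies $|\hat S\cap S|=o_P(d)$.*

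**Theorem 3** (denser systems). *If $\ln n\le d\le n$, then*
$$\mathrm{mmse}\ge\Bigl(1-\frac{\ln N}{\ln N_*}\Bigr)_+-o(1).$$
*For $d=n$, equality holds up to $o(1)$.*

We prove Theorem 2 in Section 4 and Theorem 3 in Appendix A.7. Together they determine what a polynomial number of samples achieves.

**Corollary 1.** *Fix $T,\alpha,\varepsilon>0$, let $N=\lceil n^\alpha\rceil$, and put*
$$d_\alpha=\bigl(\sqrt{1+\alpha}-1\bigr)^2\frac{\ln n}{\ln\ln n}.$$
*Then $\mathrm{mmse}\to0$ if $d\le(1-\varepsilon)d_\alpha$, and $\mathrm{mmse}\to1$ if $(1+\varepsilon)d_\alpha\le d\le n$.*

*Proof.* For $d\le\ln n$ we have $\Lambda\sim\ln\ln n$ and $\ln(nN_*)=(\sqrt{\ln n}+\sqrt{d\Lambda})^2$, so Theorem 2 gives the claim. For $d\ge\ln n$ we have $\ln N=o(\ln N_*)$, and Theorem 3 applies. ∎

**Remark on sparsity and identifiability.** Since $d_\alpha\ll\ln n$, polynomial sample sizes succeed only where Theorem 1 gives unidentifiability. There is no contradiction. Exact identifiability is destroyed by two zero rows, whereas the recovery error concerns a typical row. For $d=o(\ln n/\ln\ln n)$, even $n^{o(1)}$ samples suffice. For $d=n$ and fixed $T$, the requirement is $n^{(1+o(1))n}$.

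**Remark on bounded degrees.** Because $d$ may diverge arbitrarily slowly, a diagonal argument extends Theorem 2 to every constant $d\ge d_0(\varepsilon)$. The conclusions become $\limsup\mathrm{mmse}\le\varepsilon$ and $\liminf\mathrm{mmse}\ge1-\varepsilon$.

## 4 Trajectory resolution

We now describe what noisy samples reveal about the trajectory. Let $M=A/\sqrt d$, and let $a\in\mathbb R^n$ be its first row. By symmetry, $\mathrm{mmse}=\mathbb E\|a-\mathbb E[a\mid Y]\|^2$. Expand
$$x(t)=\sum_{k\ge0}\lambda_kz_k(t/T)^k,\qquad z_k=M^kx_0,\qquad\lambda_k=\frac{(T\sqrt d)^k}{k!}.$$
Each Taylor coefficient gives one linear equation for $a$:
$$\zeta_k:=z_{k+1,1}=\langle a,z_k\rangle .$$
For $\beta\in[0,1]$ put
$$\ell=\frac\Lambda2,\qquad m_\beta=d+\sqrt{\frac{2\beta d\ln n}{\ell}},\qquad m_*=m_1,\qquad L=m_*\ell=\frac{\ln N_*}2,\qquad \mu=\frac{\ln N}{2\ell}.$$
Then $\ln N/\ln N_*=\mu/m_*$. Once an integer $m\le2m_*$ has been chosen, we write
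$$\eta_k=e^{-(m-k)\ell}.$$
In the lemmas below, $\delta\in(0,1/2]$ is fixed. Their proofs are in Appendix A.

The first two lemmas say that the data reveal about $\mu$ of the equations, with geometrically decreasing precision, and nothing else.

**Lemma 1** (what is visible). *If $\mu\ge m+\delta m_*$, there are estimators $\hat z_k(Y)$ such that whp $\|\hat z_k-z_k\|_\infty\le\eta_ke^{-\delta L/2}$ for all $k\le m$.*

Let $\mathcal G$ consist of $x_0$ and all rows of $A$ except the first.

**Lemma 2** (what is invisible). *Let $\mu\le m-\delta m_*$. Let $\bar\zeta=(\bar\zeta_k)_{k<m}$ be a function of $(A,x_0)$ with $|\bar\zeta_k-\zeta_k|\le\eta_k$. There is a function $\bar Y$ of $(\mathcal G,\bar\zeta,\xi)$ such that the laws of $(A,Y)$ and $(A,\bar Y)$ are at total variation distance $o(1)$.*

This suggests the threshold. An incorrect support of size $d$ can fit the $d$ most precise equations by adjusting its coefficients. It should fit the others by chance with probability about $\prod_{d\le k<m}\eta_k\approx e^{-\ell(m-d)^2/2}$. There are about $n^d$ supports, and the two quantities balance at $m=m_*$.

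To turn this heuristic into a proof, we must show that the equations are nondegenerate, although they are generated by $A$ itself. Write
$$U(v)=[v,M^\top v,\dots,(M^\top)^{m-1}v],\qquad \rho_k=\mathrm{dist}\bigl(z_k|_S,\ \mathrm{span}\{z_l|_S:l<k\}\bigr).$$
The truncation order $K$, with $3m_*\le K=o(L)$, is fixed in Appendix A.1.

**Lemma 3** (nondegeneracy). *Let $d=n^{o(1)}$ and fix $\theta>0$. The following hold whp.*

- (a) *$|\zeta_k|\le L$ and $|z_{k,j}|\le L^3$ for all $k\le K$ and $j\in S$.*
- (b) *Given $d\le m\le2m_*$, the matrix $U(v)$ has at least $(1-o(1))m$ singular values of size at least $1/L$. This holds uniformly over all $v$ with at most $3d$ nonzero entries, $\|v\|\le3$ and $\langle a,v\rangle\ge\theta$.*
- (c) *$\rho_k\ge1$ for all $k\le(1-\delta)d$.*

These estimates give matching positive and negative results. The positive one allows side information, which we need for the "nothing" half of Theorem 2.

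**Lemma 4** (recovery). *Let $d=n^{o(1)}$, fix $\beta\in(0,1]$, and suppose $\mu\ge m_\beta+3\delta m_*$. Let $V\supseteq S$ be a function of $A$ with $|V|\le n^{\beta+o(1)}$ whp. There is an estimator $\hat a(Y,V)$ of norm at most $2$ with $\|\hat a-a\|=o_P(1)$ and $|\mathrm{supp}(\hat a)\triangle S|=o_P(d)$.*

**Lemma 5** (no short list). *Let $d=n^{o(1)}$, fix $\beta\in(0,1)$ and $\alpha<1-\beta$, and suppose $\mu\le m_\beta-3\delta m_*$. If $\mathcal L(Y)$ is any list of at most $n^{\alpha d}$ subsets of $[n]$, then $\mathbb P(S\in\mathcal L(Y))\to0$.*

*Proof of Theorem 2.* Part 1 follows from Lemma 4 with $\beta=1$ and $V=[n]$, since $\|\hat a-a\|^2$ is uniformly integrable.

For part 2, fix $\theta\in(0,1)$ and an estimator $\hat S$ of size at most $d^2$. We show that $\mathbb P(|\hat S\cap S|\ge\theta d)\to0$. Passing to a subsequence, assume $d/m_*\to\tau$ and $\mu/m_*\to\kappa<1$. Then $m_\beta/m_*\to\phi(\beta):=\tau+(1-\tau)\sqrt\beta$. Choose $0\le\beta'<\beta<1$ such that
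$$(1-\beta')(1-\theta)<1-\beta,\qquad\kappa<\phi(\beta),\qquad\text{and either }\beta'=0\text{ or }\kappa>\phi(\beta').$$
If $\kappa\le\tau$, take $\beta'=0$ and $\beta=\theta/2$. Otherwise take $\beta'$ and $\beta$ close to $\phi^{-1}(\kappa)$, one on each side.

Partition $[n]$ into at most $\lceil n^{1-\beta'}\rceil$ blocks of size at most $\lceil n^{\beta'}\rceil$, and let $V$ be the union of the blocks that meet $S$. Suppose $|\hat S\cap S|\ge\theta d$ and $|S|=(1+o(1))d$. Then $V$ is a union of $\lceil\theta d\rceil$ blocks that meet $\hat S$ and $(1-\theta+o(1))d$ further blocks, with repetitions allowed. So $V$ belongs to a list, computable from $Y$, of at most
$$n^{((1-\beta')(1-\theta)+o(1))d}$$
sets. If $\beta'=0$, then $V=S$. If $\beta'>0$, replace each $V'$ in the list by all sets within Hamming distance $\varepsilon'd$ of $\mathrm{supp}\,\hat a(Y,V')$. This multiplies the length by at most $(n+1)^{\varepsilon'd}$. By Lemma 4, outside an event of vanishing probability, the new list contains $S$ whenever the old one contains $V$. In both cases Lemma 5 applies, for small fixed $\varepsilon'$, and proves the claim.

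Finally, let $\pi_j=\mathbb P(j\in S\mid Y)$ and $\hat S=\{j:\pi_j>\theta\}$. Since $\mathbb E|\hat S|\le d/\theta$, this set has at most $d^2$ elements whp. The claim and the uniform integrability of $|S|/d$ give $\mathbb E|\hat S\cap S|=o(d)$. Using Cauchy–Schwarz twice and $\mathbb E\sum_ja_j^4=3/d$,
$$1-\mathrm{mmse}=\mathbb E\|\mathbb E[a\mid Y]\|^2\le\mathbb E\sum_j\pi_ja_j^2\le\theta+\Bigl(\frac3d\,\mathbb E|\hat S\cap S|\Bigr)^{1/2}=\theta+o(1).$$
As $\theta$ is arbitrary, $\mathrm{mmse}\to1$. ∎

## 5 Conclusion

In this ensemble, $N$ noisy samples of one trajectory provide about $\ln N/\Lambda$ equations per row. A sparse row is recovered once these equations determine its $d$ coefficients and leave enough precision to select its support. Before that point, no positive fraction of the support can be found. This gives a rigorous instance of the failure observed by Prasse and Van Mieghem, valid for every estimator. It also shows that, at finite precision, sparsity is what makes recovery from one trajectory possible. A matching upper bound for polynomially large $d<n$, longer horizons, and efficient algorithms at the threshold remain open.

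## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
- A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
- J. Bento and M. Ibrahimi. Support recovery for the drift coefficient of high-dimensional diffusions. arXiv:1308.4077, 2013.
- C. Bordenave, M. Lelarge and L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.* 46, 2018.
- C. Casolo, S. Becker and N. Kilbertus. Identifiability challenges in sparse linear ordinary differential equations. *ICLR*, 2026. arXiv:2506.09816.
- S. Fattahi, N. Matni and S. Sojoudi. Learning sparse dynamical systems from a single sample trajectory. arXiv:1904.09396, 2019.
- J. Niles-Weed and I. Zadik. It was "all" for "nothing": sharp phase transitions for noiseless discrete channels. arXiv:2102.12422, 2021.
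- Y. Pan and H. Bölcskei. Recovering governing equations from solution data: identifiability bounds for linear and nonlinear ODEs. arXiv:2606.27285, 2026.
- B. Prasse and P. Van Mieghem. Predicting dynamics on networks hardly depends on the topology. arXiv:2005.14575, 2020.
- X. Qiu, T. Xu, B. Soltanalizadeh and H. Wu. Identifiability analysis of linear ordinary differential equation systems with a single trajectory. *Appl. Math. Comput.* 430, 2022.
- G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.
- H. Schaeffer, G. Tran and R. Ward. Extracting sparse high-dimensional dynamics from limited data. arXiv:1707.08528, 2017.
- S. Stanhope, J. E. Rubin and D. Swigon. Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. *SIAM J. Appl. Dyn. Syst.* 13, 2014.
- A. Ulusarslan, N. Kilbertus and N. Schneider. Limits of learning linear dynamics from experiments. arXiv:2605.12010, 2026.
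- Y. Wang et al. Identifiability and asymptotics in learning homogeneous linear ODE systems from discrete observations. *J. Mach. Learn. Res.* 25, 2024.

## A Theoretical results

### A.1 Preliminaries

Constants $c,C>0$ may change between occurrences. The definitions give
$$\ell\asymp\ln(d+\ln n),\qquad\ln L=O(\ell),\qquad d\ln n\le m_*L,\qquad T\sqrt{d+\ln n}=o(L).$$
In particular, fixed powers of $d$, $\ln n$, $L$ and $T$ are $e^{o(L)}$. If $d=n^{o(1)}$, then also $L=n^{o(1)}$ and $L=o(d\ln n)$.

The ratio $m_*/(T\sqrt d)$ lies between $e^\ell/\sqrt\ell$ and $2e^\ell$, and $\ln(m_*^k/k!)=O(m_*)$ for $k\le3m_*$. Hence
$$\lambda_k=e^{-k\ell+o(L)}\quad\text{uniformly for }k\le3m_*. \tag{1}$$
The sequence $\lambda_k$ decreases for $k\ge T\sqrt d$, and $T\sqrt d=o(d)$.

An $n\times n$ matrix with independent $\mathcal N(0,b_{ij}^2)$ entries, $|b_{ij}|\le1$, has expected norm at most $C(R+\sqrt{\ln n})$, where $R$ is the largest Euclidean norm of a row or column of $(b_{ij})$ (Bandeira and van Handel, 2016, Theorem 3.1). Apply this conditionally on $B$. With Chernoff's bound for the degrees and Gaussian concentration, it gives $\|A\|\le C\sqrt{d+\ln n}$ whp. Thus $T\|A\|=o(L)$, and we can fix a deterministic integer $K$ with $3m_*\le K=o(L)$ such that whp
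$$\sum_{k>K}\frac{(T\|A\|)^k}{k!}\le e^{-4L}. \tag{2}$$
Indeed, $K=\lceil cL\rceil$ works eventually for every fixed $c>0$, so we may let $c\to0$ slowly.

Chebyshev's inequality and a union bound show that whp
$$\bigl||S|-d\bigr|\le d^{2/3},\qquad\bigl|\|a\|-1\bigr|\le d^{-1/4},\qquad\|Me_1\|\le2,\qquad\min_{j\in S}|a_j|\ge d^{-2}. \tag{3}$$
We also use Anderson's (1955) inequality in the following form: if $g$ is standard Gaussian in $\mathbb R^k$ and $u$ is fixed, then $\|g+u\|^2$ stochastically dominates $\chi_k^2$.

### A.2 Proof of Lemma 1

Fit a polynomial of degree $K$ in $t/T$ to each coordinate of the data by least squares. Write $\|f\|_N^2=N^{-1}\sum_if(i/N)^2$.

Let $p$ have degree at most $K$. Markov's inequality $\|p'\|_\infty\le2K^2\|p\|_\infty$ on $[0,1]$ shows that $|p|\ge\|p\|_\infty/2$ on an interval of length $1/(4K^2)$. Since $N\ge e^{2\delta L}\gg K^2$, it follows that $\|p\|_\infty\le CK\|p\|_N$. Expanding in Chebyshev polynomials bounds every coefficient of $p$ by $C^K\|p\|_\infty$.

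Least squares is an orthogonal projection, so each fitted coefficient is a linear functional of the data with norm at most $C^K=e^{o(L)}$ with respect to $\|\cdot\|_N$. Given $A$, its error as an estimate of $\lambda_kz_{k,j}$ is a centered Gaussian, made up of the noise and the Taylor remainder. By (2), its standard deviation is at most
$$e^{o(L)}\bigl(\sigma N^{-1/2}+e^{-4L}\bigr)\le e^{-m\ell-\delta L+o(L)}.$$
Divide by $\lambda_k$ and use (1). The maximum over $j$ and $k$ costs a factor $O(\sqrt{\ln(nK)})=e^{o(L)}$. ∎

### A.3 Proof of Lemma 2

We have $\max_{k\le K}|\zeta_k|\le e^{o(L)}$ whp. For $d\le\ln n$ this is Lemma 3(a), whose proof does not use the present lemma. For $d\ge\ln n$, the conditional standard deviation of $\zeta_k$ given $A$ is at most $\|M\|^{k+1}\le C^{K+1}$.

Let $A_0$ be $A$ with its first row set to zero. Variation of constants gives
$$x(t)=e^{A_0t}x_0+\int_0^te^{A_0(t-s)}e_1f(s)\,ds,\qquad f(s)=\sqrt d\sum_{k\ge0}\lambda_k\zeta_k(s/T)^k.$$
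Define $\bar x$ by replacing $f$ with $\bar f(s)=\sqrt d\sum_{k<m}\lambda_k\bar\zeta_k(s/T)^k$, and set $\bar Y_i=\bar x(iT/N)+\sigma\xi_i$. Whp,
$$\|f-\bar f\|_\infty\le\sqrt d\Bigl(\sum_{k<m}\lambda_k\eta_k+\sum_{k=m}^K\lambda_k|\zeta_k|+\sum_{k>K}\lambda_k|\zeta_k|\Bigr)\le e^{-m\ell+o(L)}.$$
For the first two sums we used (1) and the fact that $\lambda_k\le\lambda_m$ for $k\ge m\ge\delta m_*$. The last sum has conditional mean at most $\|a\|e^{-4L}$ by (2).

Given $(A,x_0)$, the vectors $Y$ and $\bar Y$ are Gaussian with covariance $\sigma^2I$. Their total variation distance is therefore whp at most
$$\sigma^{-1}\sqrt N\,Te^{T\|A\|}\|f-\bar f\|_\infty\le e^{(\mu-m)\ell+o(L)}\to0.\qquad∎$$

### A.4 Proof of Lemma 3

Throughout this subsection $d=n^{o(1)}$, so $K=n^{o(1)}$.

A *walk* $\gamma=(i_0,\dots,i_r)$ has length $r$ and weight $w(\gamma)=\prod_tM_{i_{t-1}i_t}$. The union of a tuple of walks is a directed graph $\Gamma$. When it is connected, its *cycle rank* is $g=|E(\Gamma)|-|V(\Gamma)|+1$, and we call it a tree if $g=0$. In a tree, a walk is determined by its endpoints.

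**Lemma 6** (cycles are negligible). *There is an event $\mathcal E$ that depends only on $(|M_{ij}|)$ and holds whp, such that for every fixed $q$,*
$$\sum\mathbb E\Bigl[\mathbf 1_{\mathcal E}\prod_{t=1}^q|w(\gamma_t)|\Bigr]\le n^{-1+o(1)}.$$
*The sum runs over $q$-tuples of walks of length at most $K+1$ whose union is connected, contains vertex $1$, is not a tree, and has every edge traversed at least twice in total.*

*Proof.* Put $\nu=\ln d$, $P_0=n^{1/\nu}=n^{o(1)}$ and $r_0=\lfloor\ln n/(4\ln d)\rfloor$. Let $\mathcal E$ be the event that:

- (E1) every walk of every length $r$ has $|w(\gamma)|\le P_0d^{-r/3}$;
- (E2) for $r\le r_0$, at most two walks of length $r$ and nonzero weight lead from any given vertex to any given vertex.

*The event holds whp.* For large $d$,
$$n\,\mathbb E|d^{1/3}M_{ij}|^\nu\le d\,(\sqrt\nu\,d^{-1/6})^\nu\le1/d.$$
So the expected sum of $|d^{r/3}w(\gamma)|^\nu$ is at most $nd^{-r}$ over simple paths of length $r$, and at most $d^{-r}$ over simple cycles of length $r$. Sum over $r\ge1$ and apply Markov's inequality. Whp, $d^{r/3}|w(\gamma)|$ is at most $P_0$ for all simple paths and at most $1$ for all simple cycles. Every walk decomposes into one simple path and some simple cycles, which gives (E1).

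A connected graph with $g\le1$ has at most two walks of a given length between given endpoints. Indeed, if it has no directed cycle, all walks are simple paths. If it has one, a walk is determined by its endpoints and its number of turns around the cycle. So if (E2) fails, the graph of $M$ has a connected subgraph with minimum degree at least two, $e\le3r_0$ edges and $e-1$ vertices. There are $O(e^22^e)$ shapes of such subgraphs. Their expected number is at most $\sum_{e\le3r_0}O(e^2)(2d)^e/n\le n^{-1/4+o(1)}$.

*Walks in small sets.* On $\mathcal E$, restrict $(|M_{ij}|)$ to any set of at most $q(K+2)$ vertices, and call the resulting matrix $F$. For $r\le r_0$, the entries of $F^r$ are at most $2P_0d^{-r/3}$. Since $d^{-r_0/3}=n^{-1/12+o(1)}$, the row sums of $F^{r_0}$ are at most one. Hence
$$\text{all entries of all powers of }F\text{ are at most }2P_0. \tag{4}$$

*Counting.* Consider a tuple whose union $\Gamma$ has cycle rank $g\ge1$. Mark vertex $1$, the endpoints of the walks, and the vertices of total degree at least three. At most $2q$ vertices have degree one, and $\sum_u(\deg u-2)=2g-2$. So at most $2g+4q$ vertices are marked. Each unmarked vertex has one incoming and one outgoing edge. Thus $\Gamma$ splits into $s\le3g+4q$ directed segments between marked vertices, and every walk is a concatenation of whole segments.

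There are $K^{O(g)}$ shapes of such marked graphs, and each has at most $n^{|V(\Gamma)|-1}$ labelings. Fix a labeled marked graph. Record the lengths and endpoints of the walks, and the positions of the first two traversals of each segment. There are $K^{O(g)}$ possible records.

The recorded traversals have weight $\prod_{e\in E(\Gamma)}M_e^2$, whose mean is $n^{-|E(\Gamma)|}$. What remains consists of at most $2s+q$ walks inside $V(\Gamma)$ with prescribed endpoints and lengths. By (4), summing over them contributes at most $(2P_0)^{2s+q}$ on $\mathcal E$. The total is therefore at most
$$\sum_{g\ge1}(2KP_0)^{O(g)}n^{-g}\le n^{-1+o(1)}.\qquad∎$$

The signs of the nonzero entries are independent and uniform given $(|M_{ij}|)$. So when we expand a moment restricted to $\mathcal E$, only tuples that traverse every edge an even number of times contribute. Lemma 6 controls those that are not trees. For trees we may drop $\mathbf 1_{\mathcal E}$, because each term is nonnegative.

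Let $W_k(j)=\sum_\gamma w(\gamma)^2$, summed over walks of length $k$ starting at $j$.

**Lemma 7.** *We have $\sum_ja_j^2\max_{k\le K}(W_k(j)-1)^2=O_P(1/d)$. Moreover, all but $O_P(1)$ vertices $j\in S$ satisfy $\min_{k\le K}W_k(j)\ge1/2$.*

*Proof.* For $j\ne1$, let $\widetilde W_k(j)$ be the same sum restricted to simple paths that avoid vertex $1$. Put $\widetilde W_k(1)=0$. These variables are independent of $a$.

Fix $j\neq1$. Two such paths of lengths $k$ and $l$ with $c$ common edges contribute $n^{-k-l}(3n/d)^c$ to $\mathbb E\,\widetilde W_k(j)\widetilde W_l(j)$. The number of pairs whose common edges form exactly an initial segment of length $h$ is $(1-O(K^2/n))n^{k+l-h}$.

Any other pair has $g\ge1$ further maximal runs of common edges. These runs are vertex-disjoint from each other and from the initial segment. The initial segment and the runs can be placed in at most $(K+1)^{3g+1}$ ways, and then only $l-c-g$ vertices of the second path are free. Such pairs contribute at most $\sum_{g\ge1}(K+1)^{3g+1}n^{-g}$. Therefore
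$$\mathbb E\,\widetilde W_k(j)\widetilde W_l(j)=\sum_{h=0}^{\min(k,l)}(3/d)^h+O(n^{-1+o(1)}).$$
It follows that $\mathbb E(\widetilde W_k(j)-\widetilde W_{k-1}(j))^2\le(3/d)^k+n^{-1+o(1)}$. Summing the $L^2$ norms of the increments gives
$$\mathbb E\max_{k\le K}(\widetilde W_k(j)-1)^2=O(1/d).$$
Since $1\notin S$ whp, independence from $a$ proves both claims for $\widetilde W$.

The second claim transfers to $W$ because $W\ge\widetilde W$. For the first, a walk counted in $W_k(j)-\widetilde W_k(j)$ contains a cycle once the edge $(1,j)$ is prepended. So Lemma 6 bounds the mean of $\mathbf 1_{\mathcal E}\sum_{j}\sum_{k\le K}a_j^2(W_k(j)-\widetilde W_k(j))^2$ by $n^{-1+o(1)}$. ∎

We now prove Lemma 3. Let $G^{k,l}=M^k(M^\top)^l$. Its entry $G^{k,l}_{ij}$ is the conditional covariance of $z_{k,i}$ and $z_{l,j}$ given $A$. It equals $\sum w(\gamma)w(\gamma')$, summed over walks from $i$ and $j$, of lengths $k$ and $l$, with a common endpoint.

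**Part (a).** Both $G_{11}^{k+1,k+1}=\|(M^\top)^ka\|^2$ and $\sum_ja_j^2G_{jj}^{k,k}$ are sums over pairs of walks from vertex $1$ with a common endpoint. Such a pair forms a tree only if the walks coincide, and tree pairs have total mean at most one. So both quantities have mean at most $2$ on $\mathcal E$. Since $K=o(L)$, Markov's inequality gives, whp,
$$\|U(a)\|_F^2\le L,\qquad\sum_{k\le K}\zeta_k^2\le L,\qquad\sum_{k\le K}\sum_ja_j^2z_{k,j}^2\le L. \tag{5}$$
Together with (3) and $d\le L$, this proves (a).

**Part (b).** We test $U(v)$ against $U(a)$ and show that the result is close to a triangular matrix. Put $\Phi=U(a)^\top U(v)$, so that
$$\Phi_{kl}=\sum_jv_jG_{1j}^{k+1,l},\qquad0\le k,l<m.$$
Separate the pairs of walks that coincide, or in which one walk is the other with one edge prepended. This gives
$$G_{1j}^{k+1,l}=\mathbf 1_{l=k}\,a_jW_k(j)+\mathbf 1_{l=k+1}\mathbf 1_{j=1}W_{k+1}(1)+\mathbf 1_{l=k+2}\,M_{j1}W_{k+1}(1)+R_j^{kl}, \tag{6}$$
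where $R_j^{kl}$ is the sum over the remaining pairs. We claim that
$$\mathbb E\Bigl[\mathbf 1_{\mathcal E}\sum_j(R_j^{kl})^4\Bigr]\le C(3/d)^{\max(2,|k+1-l|)}+n^{-1+o(1)}. \tag{7}$$

By Lemma 6 it suffices to consider four pairs whose union is a tree. In each pair, the two walks first meet after $t$ and $t'$ steps, respectively, and then share a tail. The path between $1$ and $j$ in the tree is unique, so the parts before the meeting point are the same for all four pairs. We have $t-t'=k+1-l$, and $t+t'\ge2$ by the definition of $R$.

Summed over labels, including $j$, each of these $t+t'$ edges contributes at most $n\,\mathbb EM_{11}^4=3/d$. Now add the four tails one at a time. Each follows an earlier tail for some number $h\ge0$ of steps and then uses only new edges. A new edge contributes at most $n\,\mathbb EM_{11}^2=1$. An edge already used by $i\le3$ tails contributes the factor $\mathbb EM_{11}^{2i+2}/\mathbb EM_{11}^{2i}\le7/d$. Hence the tails contribute at most $(3\sum_h(7/d)^h)^3=O(1)$. Summing over $t$ and $t'$ proves (7).

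For every admissible $v$, Hölder's inequality gives
$$\langle v,R^{kl}\rangle^2\le\|v\|_{4/3}^2\|R^{kl}\|_4^2\le9\sqrt{3d}\,\|R^{kl}\|_4^2.$$
By (7) and Jensen's inequality, $\sum_{k,l}\|R^{kl}\|_4^2=O_P(m/d)$. By Lemma 7 and Cauchy–Schwarz, uniformly in $v$,
$$\sum_jv_ja_jW_k(j)=\langle a,v\rangle+O_P(d^{-1/2}),\qquad W_{k+1}(1)=\sum_ja_j^2W_k(j)=1+O_P(d^{-1/2}),$$
and both estimates are uniform in $k$.

Let $\Phi_0$ be the upper triangular Toeplitz matrix whose first three diagonals are $\langle a,v\rangle$, $v_1$ and $\langle Me_1,v\rangle$, and whose other entries vanish. By (6), whp and for all admissible $v$,
$$\|\Phi-\Phi_0\|_F^2\le md^{-1/3},\qquad\|\Phi_0\|\le15,\qquad\det\Phi_0\ge\theta^m.$$
The first bound shows that $\Phi-\Phi_0$ has at most $md^{-1/6}$ singular values above $d^{-1/12}$. The other two show that $\Phi_0$ has $O(m/\ln d)$ singular values below $2d^{-1/12}$. By Weyl's inequality, $\Phi$ has $(1-o(1))m$ singular values of size at least $d^{-1/12}\ge L^{-1/2}$. Since $\|U(a)\|\le\sqrt L$ by (5), part (b) follows.

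**Part (c).** The quantity
$$a_ja_{j'}\bigl(G_{jj'}^{k,l}-\mathbf 1_{(j,k)=(j',l)}W_k(j)\bigr)$$
is a sum over pairs of distinct walks from vertex $1$ with a common endpoint. No such pair lies in a tree. By Lemma 6, the sum of its squares over $j,j'$ and $k,l\le d$ has mean at most $n^{-1+o(1)}$ on $\mathcal E$. By (3), the conditional covariance matrix of $(z_{k,j})_{k\le d,\,j\in S}$ is therefore whp within $o(1)$ of $\mathrm{diag}(W_k(j))$ in Frobenius norm.

Let $S_0$ be $S$ with the $O_P(1)$ exceptional vertices of Lemma 7 removed. On $S_0$ the covariance is at least $I/4$. Given $A$, we may thus represent this array as $\Xi/2+\Xi'$, where $\Xi$ has independent standard Gaussian entries and is independent of $\Xi'$.

Deleting coordinates cannot increase the distance that defines $\rho_k$. Condition on $\Xi'$ and on the entries of $\Xi$ with first index below $k$. Anderson's inequality shows that $4\rho_k^2$ dominates $\chi^2_{|S_0|-k}$. Whp, $|S_0|-k\ge\delta d/2$ for all $k\le(1-\delta)d$. A union bound over $k$ completes the proof. ∎

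### A.5 Proof of Lemma 4

Put $m=\lceil m_\beta+\delta m_*\rceil$ and take $\hat z_k$ from Lemma 1. Let $\hat a$ be a sparsest vector $b$ satisfying
$$\|b\|\le1+d^{-1/4},\qquad\mathrm{supp}(b)\subseteq\{j\in V:\max_{k<m}|\hat z_{k,j}|\le2L^3\},$$
$$|\hat z_{k+1,1}-\langle b,\hat z_k\rangle|\le\eta_k\quad\text{for all }k<m.$$
Set $\hat a=0$ if there is no such vector.

Whp, for every $b$ with norm at most $2$ and at most $2d$ nonzero entries, the $k$th residual differs from $\langle a-b,z_k\rangle$ by at most $(e^\ell+3\sqrt d)\eta_ke^{-\delta L/2}\le\eta_k$. By (3) and Lemma 3(a), the true row is therefore feasible whp. Writing $J=\mathrm{supp}(\hat a)$, we obtain whp
$$|J|\le|S|,\qquad|\langle a-\hat a,z_k\rangle|\le2\eta_k,\qquad|z_{k,j}|\le3L^3\qquad(k<m,\ j\in J). \tag{8}$$
Fix $\theta>0$. Since $\|a-\hat a\|^2\le2\langle a,a-\hat a\rangle+o(1)$, it suffices to rule out (8) together with $\langle a,a-\hat a\rangle\ge2\theta$.

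Condition on a matrix $A$ for which (3), Lemma 3(b) and the bound on $|V|$ hold. For a fixed $J\subseteq V$ of size $s\le|S|$, define
$$\mathcal C_J=\{b\in\mathbb R^J:\ \|b\|\le3/2,\ \langle a,a-b\rangle\ge\theta,\ |\langle a-b,z_k\rangle|\le3\eta_k\text{ for all }k<m\}.$$
We compare two bounds on its $s$-dimensional volume, using counting measure when $s=0$.

**The expected volume is small.** Fix $b$ satisfying the first two conditions and put $v=a-b$. The vector $(\langle v,z_k\rangle)_{k<m}=U(v)^\top x_0$ is Gaussian. By Lemma 3(b), its covariance has $r=(1-o(1))m$ eigenvalues of size at least $L^{-2}$. The principal $r\times r$ minors sum to the $r$th elementary symmetric function of the eigenvalues, so one of them is at least $2^{-m}L^{-2m}$.

Bound the density of the corresponding $r$ coordinates by its maximum, and use $\eta_k\ge e^{-2L}$ for the $o(m)$ omitted indices. This gives $\mathbb P(b\in\mathcal C_J\mid A)\le e^{o(m_*L)}\prod_{k<m}\eta_k$. Integrating over $b$,
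$$\mathbb E[\mathrm{vol}\,\mathcal C_J\mid A]\le e^{o(m_*L)}\prod_{k<m}\eta_k. \tag{9}$$

**One false solution forces a large volume.** Suppose $\hat a$ has support $J$, satisfies (8), and has $\langle a,a-\hat a\rangle\ge2\theta$. Choose an orthonormal basis $q_0,\dots,q_{s-1}$ of $\mathbb R^J$ with $z_k|_J\in\mathrm{span}(q_0,\dots,q_k)$ for $k<s$. Consider $u=\sum_lc_lq_l$ with $|c_l|\le L^{-5}\eta_l$. As $s\le m$, we have $\|u\|=o(1)$. Because $\eta_l$ increases with $l$,
$$|\langle u,z_k\rangle|\le\sqrt s\,L^{-5}\eta_k\cdot3\sqrt s\,L^3\le\eta_k\qquad\text{for all }k<m.$$
So $\hat a+u\in\mathcal C_J$, and $\mathrm{vol}\,\mathcal C_J\ge L^{-5s}\prod_{l<s}\eta_l$.

By (9) and Markov's inequality, this has conditional probability at most
$$e^{o(m_*L)}\prod_{k=s}^{m-1}\eta_k\le\exp\Bigl(-\frac\ell2(m-|S|)^2+o(m_*L)\Bigr)\le\exp\Bigl(-\beta d\ln n-\frac{\delta^2}8m_*L+o(m_*L)\Bigr).$$
The last step uses $m-|S|\ge\sqrt{2\beta d\ln n/\ell}+\delta m_*/2$. There are at most $(|V|+1)^{|S|}\le\exp(\beta d\ln n+o(m_*L))$ choices of $J$. A union bound proves $\|\hat a-a\|=o_P(1)$.

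For fixed $t>0$, the expected number of $j\in S$ with $|a_j|\le t/\sqrt d$ is at most $td$. Of the other elements of $S$, at most $d\|\hat a-a\|^2/t^2$ are missing from $\mathrm{supp}(\hat a)$. Since $t$ is arbitrary and $|\mathrm{supp}(\hat a)|\le|S|$ whp, the claim about supports follows. ∎

### A.6 Proof of Lemma 5

Put $m=\lfloor m_\beta-\delta m_*\rfloor$ and $k_0=\min(m,\lceil(1-\delta)d\rceil)$, so that $m-k_0\le m_\beta-d$. Apply Lemma 2 with $\bar\zeta_k=\eta_k\lfloor\zeta_k/\eta_k\rfloor$. It suffices to bound $\mathbb P(S\in\mathcal L(\bar Y))$.

Let $\mathcal H$ be the event that $||S|-d|\le d^{2/3}$, that $|\zeta_k|\le L$ for $k<m$, and that $\rho_k\ge1$ for $k<k_0$. It holds whp by (3) and Lemma 3. On $\mathcal H$, the vector $\bar\zeta$ lies in a deterministic set of at most $\prod_{k<m}(4L/\eta_k)$ points.

Given $(\mathcal G,S)$, the vector $a|_S$ has law $\mathcal N(0,I/d)$. The vectors $z_0,\dots,z_k$ are determined by $\mathcal G$ and $\zeta_0,\dots,\zeta_{k-1}$. Thus the $\zeta_k$ are successive linear measurements of a Gaussian vector, each in a direction determined by the earlier ones. Given $(\mathcal G,S)$ and the earlier measurements, $\zeta_k$ is Gaussian with variance $\rho_k^2/d$. Hence, for every point $y$,
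$$\mathbb P(\bar\zeta=y,\ \mathcal H\mid\mathcal G,S)\le\prod_{k<k_0}\sqrt d\,\eta_k.$$
Also, $S$ is independent of $(\mathcal G,\xi)$, and it equals any given set $J$ of size $(1+o(1))d$ with probability at most $(d/n)^{|J|}=n^{-(1-o(1))d}$.

Once $\mathcal G$, $\xi$ and the value of $\bar\zeta$ are fixed, so is the list. Summing over the values of $\bar\zeta$ and the members of the list gives
$$\mathbb P(S\in\mathcal L(\bar Y),\ \mathcal H)\le n^{(\alpha-1+o(1))d}\,(4L\sqrt d)^m\prod_{k=k_0}^{m-1}\eta_k^{-1}.$$
The middle factor is $e^{O(L)}$. The last product equals
$$\exp\bigl(\ell(m-k_0)(m-k_0+1)/2\bigr)\le n^{\beta d}e^L.$$
Since $L=o(d\ln n)$, the bound is $n^{(\alpha+\beta-1+o(1))d}\to0$. ∎

### A.7 Proof of Theorem 3

For $d\ge\ln n$ we have $m_*\sim d$. Passing to a subsequence, assume $\mu/m_*\to\kappa\in[0,\infty]$.

**Lower bound.** We may assume $\kappa<1$. For small fixed $\delta$, apply Lemma 2 with $m=\lceil\mu+\delta m_*\rceil$ and $\bar\zeta_k=\zeta_k$. As in Appendix A.6, given $(\mathcal G,S,\xi,\zeta_0,\dots,\zeta_{m-1})$ the row $a$ is Gaussian. Its covariance is $1/d$ times a projection of rank at least $|S|-m$. By Anderson's inequality, every estimator satisfies $\|\hat a(\bar Y)-a\|^2\ge1-\kappa-2\delta$ whp. By Lemma 2 the same holds with $Y$ in place of $\bar Y$. Take expectations and let $\delta\to0$.

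**Upper bound for $d=n$.** We may assume $\kappa>0$. Fix $0<\kappa'<\min(\kappa,1)$ and put $m=\lfloor\kappa'n\rfloor$. Let $Z=[z_0,\dots,z_{m-1}]$ and $Z_+=MZ$. Lemma 1 provides estimates $\hat Z$ and $\hat Z_+$ whose entrywise errors are whp at most $e^{-cn\ell}$.

Orthonormalize the columns of $Z$ by the Arnoldi recursion
$$q_0=\frac{x_0}{\|x_0\|},\qquad h_{k+1}q_{k+1}=Mq_k-\sum_{l\le k}\langle q_l,Mq_k\rangle q_l.$$
Each $q_k$ is determined by $x_0$ and the earlier products $Mq_l$, and is orthogonal to the earlier $q_l$. So the vectors $Mq_k$ are independent with law $\mathcal N(0,I/n)$, and $nh_k^2\sim\chi^2_{n-k}$. Whp, $h_k\ge c$ for all $k<m$, $\|M\|\le C$ and $\|x_0\|\ge1$.

Write $q_k=Zp_k$. The recursion gives $\|p_{k+1}\|\le C\sum_{l\le k}\|p_l\|$, and hence $\|p_k\|\le C^n$. The least singular value of $Z$ is therefore at least $C^{-n}$, while $\|Z\|,\|Z_+\|\le C^n$. Since $\ell\to\infty$, the estimation errors are negligible on this scale. With $Q=[q_0,\dots,q_{m-1}]$, we obtain whp
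$$\hat M:=\hat Z_+(\hat Z^\top\hat Z)^{-1}\hat Z^\top=MQQ^\top+o(1)$$
in Frobenius norm.

The same Gaussian conditioning shows that $n\|M(I-QQ^\top)\|_F^2\sim\chi^2_{n(n-m)}$. Thus $\|\hat M-M\|_F^2/n\to1-\kappa'$ in probability. Replacing $\hat M$ by zero when $\|\hat M\|_F>2\sqrt n$ gives convergence in mean. Letting $\kappa'\uparrow\min(\kappa,1)$ completes the proof. ∎
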